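# Separability and Entropy over Constrained Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on the output allow linear classifiers to fit together data that they cannot fit separately. We ask how many features this is worth. For Gaussian features the answer is an entropy, whatever the constraint. Separating $m$ examples globally requires asymptotically $\frac12 mH$ weights, where $H$ is the conditional entropy of the output. When the labels come from a constrained linear model with pruned features, $2mH$ weights suffice. The lower bound follows from a comparison of training schemes: the number of features needed by inference based training is at least the area under the error curve of local training followed by inference. For random constraints on many outputs we find the exact threshold, for any feature distribution, and show that local logistic regression followed by inference attains it.

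## 1 Introduction

A system that assigns semantic roles or marks phrases makes many small decisions, and only some combinations of them are legal. Its designer can repair a weak component by giving it more features, or can rely on inference to correct it from the other decisions. It is natural to ask for the rate of exchange between these remedies.

Punyakanok *et al.* [2005] distinguish three schemes: *learning only* (LO), which ignores the constraints; *learning plus inference* (L+I), which applies them after training; and *inference based training* (IBT), which also uses them during training. In their experiments IBT gains the advantage as features are pruned. They explain this by a regime in which the data are separable globally but not locally. Their bounds assume this regime, and do not say how far the pruning can go before global separability is lost as well.

For one binary output the question is classical. Random labels need one feature for every two examples [Cover, 1965], and thresholds are known for biased labels [Gardner, 1988], logistic labels [Candès and Sur, 2020] and multiclass Gaussian mixtures [Loureiro *et al.*, 2021]. More generally, such thresholds are statistical dimensions of cones [Amelunxen *et al.*, 2014], which must then be estimated for each constraint. For vertex-transitive polytopes they are at most logarithmic in the number of vertices [Chandrasekaran *et al.*, 2012]. No matching lower bound holds for general polytopes, since a polygon has arbitrarily many vertices in dimension two. Later theory on label constraints [Wang *et al.*, 2023] studies risk and generalization rather than separability.

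In this paper, we show that a lower bound does hold for every constraint on binary outputs. It allows several classifiers and informative features, and for pruned linear models it determines the threshold within a factor of four. We also bound how many more features L+I needs than IBT, and show that for random constraints it needs no more.

Sections 2 and 3 set up the problem. Section 4 states the results, Section 5 applies them to particular constraints, and Section 6 contains the proofs.

## 2 Background

An example has $c$ binary outputs $y\in\mathcal C\subseteq\{0,1\}^c$, where $|\mathcal C|\ge2$. We write $\sigma_i=2y_i-1$. The outputs are partitioned into groups $G_1,\dots,G_k$, each scored by one linear classifier. Thus $k=1$ means a shared classifier, and $k=c$ means a separate classifier for each output.

Given scores $f\in\mathbb R^c$, inference returns $\operatorname{argmax}_{y'\in\mathcal C}\langle f,y'\rangle$. An example is *labeled correctly* if $y$ is the unique maximizer. A data set is *globally separable* if some weights label all its examples correctly. It is *locally separable* if this is possible with $\mathcal C$ replaced by $\{0,1\}^c$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $g$ denotes an independent standard Gaussian vector.

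For a positive diagonal matrix $R$, let $T_{R,y}$ be the convex cone generated by the vectors $R(y'-y)$, $y'\in\mathcal C$. Let $\Pi_{R,y}$ be the projection onto it, and define

$$\varphi_{R,y}(x)=|\Pi_{R,y}x|^2=\max_{t\in T_{R,y}}\big(2\langle x,t\rangle-|t|^2\big).\tag{1}$$

The polar of $T_{R,y}$ consists of the $x$ for which $y$ maximizes $\langle Rx,\cdot\rangle$ over $\mathcal C$. Its nearest point to $x$ is $x-\Pi_{R,y}x$. So $\varphi_{R,y}(x)$ is the squared distance that $x$ must move before inference can return $y$.

We use three published results.

**I-MMSE formula** [Guo *et al.*, 2005]. Let $V$ be a random vector with finitely many values, and put $\operatorname{mmse}(\gamma)=\mathbb E\,|V-\mathbb E[V\mid\sqrt\gamma V+g]|^2$. Then $\int_0^\infty\operatorname{mmse}(\gamma)\,d\gamma=2H(V)$.

**Transport inequality** [Talagrand, 1996]. A standard Gaussian vector conditioned to lie in a set of probability $q$ can be coupled with an unconditioned one so that their expected squared distance is at most $2\ln(1/q)$.

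**Comparison inequality** [Gordon, 1985]. Let $(A_{ij})$ and $(A'_{ij})$ be finite centered Gaussian arrays. Suppose that their covariances, including variances, agree within each row, and that between different rows those of $A$ are at least those of $A'$. Then for all real $b_{ij}$,

$$\Pr(\forall i\,\exists j:A_{ij}>b_{ij})\ge\Pr(\forall i\,\exists j:A'_{ij}>b_{ij}).$$

Monotone limits extend this to countable arrays.

## 3 Learning

We consider two models of data and the learners that go with them.

**Gaussian Features:** Output $i\in G_a$ has two kinds of features. Its *base features* $u_i$ have fixed dimension and may include a constant. The joint law of $U=(u_1,\dots,u_c)$ and the label $Y\in\mathcal C$ is arbitrary. Its other features $z_i\sim N(0,I_{d_a})$ are independent of everything else.

We draw $m$ independent examples and let $m\to\infty$ with $d_a/m\to\alpha_a$. The allocation $(\alpha_1,\dots,\alpha_k)$ is *feasible* if, for some such sequence of dimensions, the probability of global separability does not tend to zero. Let $\alpha^*$ be the infimum of $\sum_a\alpha_a$ over feasible allocations. It is the number of weights per example that IBT needs in order to fit its data.

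A *calibration* $(r,v)$ gives each classifier a scale $r_a>0$ and base weights $v_a$. For $i\in G_a$ we write $R_{ii}=r_a$ and $\theta_i=v_a\cdot u_i$. We say that the labels follow a *pruned model* if, for some calibration,

$$Y=\operatorname*{argmax}_{y\in\mathcal C}\ \langle R(\theta+\xi),y\rangle,\qquad \xi\sim N(0,I_c)\text{ independent of }U.\tag{2}$$

This is the synthetic generator of Punyakanok *et al.* [2005], with Gaussian inputs, after each classifier has lost some relevant features. The lost features contribute $\xi$. After a rotation, only one surviving feature per output affects the labels. It goes into $u_i$, and the others form $z_i$.

**Random Constraints:** Here $k=c$, and the pairs $(x_i,y_i)$ are independent across outputs and examples, with an arbitrary common law on $\mathbb R^d\times\{0,1\}$. A set $\mathcal C_0$, independent of the data, contains each vector of $\{0,1\}^c$ independently with probability $p$. The legal outputs for an example are its true label and the members of $\mathcal C_0$. We fix $m$ and $d$, and let $c\to\infty$ with $\frac1c\ln\frac1p\to\rho$.

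**Learning Local Classifiers:** For Gaussian features with $k=1$, the *one-step* learner makes a single batch Perceptron update from zero,

$$w=\sum_{j=1}^m\sum_{i=1}^c\sigma_{ji}z_{ji}.$$

It uses the scores $f_i=v\cdot u_i+w\cdot z_i/|w|$, for a given $v$.

For random constraints, the *logistic* learner minimizes $\frac1m\sum_j\ell(\sigma_{ji}\,w\cdot x_{ji})+\lambda|w|^2$ separately for each $i$, where $\ell(a)=\ln(1+e^{-a})$ and $\lambda>0$. Neither learner uses the constraint to find $w$.

## 4 Claims

Our first result locates the threshold for global separability. For a set $S$ of classifiers, let $Y_S$ denote the outputs that they score and $Y_{\bar S}$ the rest.

**Theorem 4.1** *Consider Gaussian features and any constraint.*

1. *Every feasible allocation satisfies, for every $S$,*
$$\sum_{a\in S}\alpha_a\ge\tfrac12H(Y_S\mid Y_{\bar S},U).$$
2. *If the labels follow a pruned model, then every total budget above $2H(Y\mid U)$ has an allocation under which the data are globally separable with probability tending to one.*

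*In particular, for pruned models,*
$$\tfrac12H(Y\mid U)\le\alpha^*\le2H(Y\mid U).$$

The constants do not depend on the number of outputs, the constraint or the grouping. The conditions in part 1 have the form of the rate region for distributed compression [Slepian and Wolf, 1973], with features in the role of bits.

The second result compares IBT with L+I.

**Theorem 4.2** *Let $k=1$ and $d_1/m\to\alpha>0$. The expected fraction of training outputs mislabeled by the one-step learner followed by inference has a limit $e_v(\alpha)$, which is nonincreasing in $\alpha$. For every $\alpha$,*

$$\inf_v\int_0^\alpha e_v(a)\,da\le\alpha^*,\qquad\text{and hence}\qquad\inf_v e_v(\alpha)\le\frac{\alpha^*}{\alpha}.$$

*Without base features there is no $v$ to choose, and*

$$\tfrac12H(Y)\le\int_0^\infty e(\alpha)\,d\alpha\le\alpha^*.\tag{3}$$

Thus L+I reaches per-output training error $\epsilon$ with $1/\epsilon$ times the features that IBT needs for separation, under any constraint. Only the fixed-dimensional vector $v$ may need tuning with the constraint.

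For random constraints the comparison is exact, and it extends to unseen examples. Define the optimal local losses

$$\Lambda_m=\mathbb E\inf_w\frac1m\sum_{j=1}^m\ell(\sigma_{j1}\,w\cdot x_{j1}),\qquad\Lambda_\infty=\inf_w\mathbb E\,\ell(\sigma\,w\cdot x).$$

**Theorem 4.3** *Consider random constraints, with $c\to\infty$.*

1. *If $\rho<\Lambda_m$, the probability of global separability tends to zero. If $\rho>\Lambda_m$ and $\lambda$ is small enough, the logistic learner followed by inference labels all $m$ examples correctly with probability tending to one.*
2. *Suppose that $\mathbb E|x|<\infty$ and that $\Lambda_\infty$ is attained at a unique point. If $\rho<\Lambda_\infty$, then any weights, even ones chosen with knowledge of $\mathcal C_0$, label a new example correctly with probability tending to zero. If $\rho>\Lambda_\infty$, then for small enough $\lambda$ and all sufficiently large fixed $m$, the logistic learner followed by inference does so with probability tending to one.*

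In this limit, away from the critical value of $\rho$, data that are separable globally but not locally do not require inference feedback. For a fixed scoring rule, this threshold corresponds to the generalized mutual information of mismatched decoding [Ganti *et al.*, 2000; Martinez *et al.*, 2009]. The additional step here is to exclude all $cd$ weights chosen after seeing the sample and the constraint.

## 5 Examples

### 5.1 A Shared Classifier

Take $k=1$, no base features, and uniform labels. Lemmas 6.4 and 6.5 below give $\alpha^*=\mathbb E\varphi_{I,Y}(g)$, in agreement with Amelunxen *et al.* [2014]. By symmetry, both of the following are pruned models.

**No constraint.** Each cone is an orthant, so $\alpha^*=c/2=H(Y)/(2\ln2)$. The constant $\frac12$ in Theorem 4.1 therefore cannot be raised above $1/(2\ln2)\approx0.72$. Also $e(\alpha)=\Pr(g_1>\sqrt{\alpha/c})$ has integral $c/2$, so the second inequality in (3) is sharp.

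**Exactly one active output.** Here $H(Y)=\ln c$. Let $t$ equal $-1$ at the active output, $1/n$ at the $n$ other outputs with the largest $g_i$, and $0$ elsewhere. Then $t\in T_{I,Y}$ and $|t|^2=1+1/n$. For fixed $n$, $\langle g,t\rangle/\sqrt{2\ln c}\to1$ in probability as $c\to\infty$. Since $\varphi\ge\langle g,t\rangle_+^2/|t|^2$, we get $\alpha^*\ge(2-o(1))H(Y)$. The constant $2$ in Theorem 4.1 is therefore sharp.

### 5.2 Separate Classifiers

Take $k=c$, with a constant as the only base feature. Any single nonconstant binary output follows a pruned model. By Theorem 4.1, the budget for local separability then lies between $\frac12\sum_iH(Y_i)$ and $2\sum_iH(Y_i)$. Put

$$\Gamma=\frac{\sum_iH(Y_i)}{H(Y)}.$$

Inference reduces the required number of features by a factor of at most $4\Gamma$. For pruned models the factor is at least $\Gamma/4$.

For uniform labels on a linear code of dimension $b$ with no constant coordinate, $\Gamma=c/b$, which can be arbitrarily large. These labels follow (2) with $\theta=0$, because flipping the signs of $\xi$ along a codeword translates the maximizer by that codeword.

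For a uniform one-to-one assignment of $n$ roles to $n$ phrases, both $H(Y)$ and $\sum_iH(Y_i)$ are $(1+o(1))n\ln n$. This constraint admits only $n!$ of the $2^{n^2}$ outputs, yet it saves a factor of at most $4+o(1)$.

## 6 Bound Derivation

We first bound $\varphi$ from below, then relate it to the number of features, and finally treat random constraints.

### 6.1 The Area Inequality

Fix $R$, $y$ and $x\in\mathbb R^c$. For $s\ge0$, let $\hat y(s)$ attain

$$\psi(s)=\max_{y'\in\mathcal C}\big(\langle x,R(y'-y)\rangle-s|R(y'-y)|^2\big),$$

with ties broken in a fixed order. Put $b(s)=R(\hat y(s)-y)$ and $L(s)=|b(s)|^2$.

Integrals of estimation error were related to Gaussian width by Pathak and Zhivotovskiy [2026] and by Zadik [2026], who also compares them with the I-MMSE formula. We follow that pattern with a differently weighted integral. The new step uses the binary outputs to bound it by a projection onto a cone.

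**Lemma 6.1** *The function $L$ is nonincreasing, and $\int_0^\infty2sL(s)\,ds\le\varphi_{R,y}(x)$.*

**Proof:** The function $\psi$ is convex, piecewise linear, and zero for large $s$. The number $-L(s)$ is a subgradient of $\psi$ at $s$. Hence $L$ is nonincreasing, and integration by parts gives

$$Q:=\int_0^\infty sL(s)\,ds=\int_0^\infty\psi(s)\,ds.$$

Let $t=\int_0^\infty b(s)\,ds$. This is a finite nonnegative combination of generators, so $t\in T_{R,y}$. Since $\langle x,b(s)\rangle=\psi(s)+sL(s)$, we have $\langle x,t\rangle=2Q$.

A binary output can be wrong in only one way. Therefore $\langle b(s),b(s')\rangle$ is the sum of $R_{ii}^2$ over the outputs that are wrong in both $\hat y(s)$ and $\hat y(s')$. This is at most $L(\max\{s,s'\})$, and so

$$|t|^2\le\int_0^\infty\!\!\int_0^\infty L(\max\{s,s'\})\,ds\,ds'=2Q.$$

By (1), $\varphi_{R,y}(x)\ge4Q-2Q=2Q$. ■

**Lemma 6.2** *Fix $R$ and $\theta\in\mathbb R^c$, and take $x=\theta+g$. For every law of $Y$ on $\mathcal C$,*

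$$\mathbb E\int_0^\infty2sL(s)\,ds\ge\tfrac12H(Y).$$

*Consequently the numbers $\delta_y=\mathbb E\varphi_{R,y}(\theta+g)$ satisfy $\sum_{y\in\mathcal C}e^{-2\delta_y}\le1$.*

**Proof:** Expanding the square shows that $\hat y(s)$ maximizes $\langle\theta+g+2sRY,Ry'\rangle-s|Ry'|^2$. Thus $R\hat y(s)$ is an estimator of $V=RY$ from the observation $2sV+g$, and $\mathbb EL(s)\ge\operatorname{mmse}(4s^2)$. The I-MMSE formula gives

$$\int_0^\infty2s\operatorname{mmse}(4s^2)\,ds=\tfrac14\int_0^\infty\operatorname{mmse}(\gamma)\,d\gamma=\tfrac12H(Y).$$

With Lemma 6.1, this gives $2\mathbb E\delta_Y\ge H(Y)$ for every law. Choose $\Pr(Y=y)=e^{-2\delta_y}/N$, where $N$ normalizes. Then $H(Y)=2\mathbb E\delta_Y+\ln N$, so $N\le1$. ■

Calibrations are unbounded, so we will need a truncated cost. Define

$$\Delta=\sup_{B>0}\ \inf_{r,v}\ \mathbb E\min\{\varphi_{R,Y}(\theta+g),B\}.$$

**Lemma 6.3** $\Delta\ge\frac12H(Y\mid U)$.

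**Proof:** Fix $K,\epsilon>0$. Choose $a_0$ so that $K\Pr(|g|>a_0-\sqrt K)\le\epsilon$. Then choose $B\ge K$ so that $\mathbb E((a_0+|g|)^2-B)_+\le\epsilon$. We claim that for all $R,y,\theta$,

$$\mathbb E\min\{\varphi_{R,y}(\theta+g),B\}\ge\min\{\delta_y,K\}-\epsilon.\tag{4}$$

The function $\sqrt{\varphi_{R,y}}$ is 1-Lipschitz. If its value at $\theta$ is at most $a_0$, truncation at $B$ loses at most $\epsilon$. Otherwise $\varphi_{R,y}(\theta+g)\ge K$ whenever $|g|\le a_0-\sqrt K$. This proves (4).

Now condition on $U$, which fixes $\theta$. By Lemma 6.2, $\sum_ye^{-2\min\{\delta_y,K\}}\le1+|\mathcal C|e^{-2K}$. Nonnegativity of relative entropy, averaged over $U$, gives

$$2\,\mathbb E\min\{\delta_Y,K\}\ge H(Y\mid U)-\ln(1+|\mathcal C|e^{-2K})$$

for every calibration. Combine this with (4), and let $K\to\infty$ and $\epsilon\to0$. ■

### 6.2 Counting Features

The next two lemmas adapt the usual Gaussian min-max argument [Thrampoulidis *et al.*, 2015] to several classifiers. We may assume that every $d_a\ge1$, since adding a feature preserves separability.

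Stack the $m$ examples. A vector $t\in\mathbb R^{mc}$ splits by classifier into blocks $t_a\in\mathbb R^{m|G_a|}$. Let $Z_a$ be the matrix of Gaussian features of classifier $a$, and let $Zw$ have blocks $Z_aw_a$. Let $\boldsymbol\theta$ stack the base scores $\theta^{(j)}$, and put $\mathcal T_R=\prod_jT_{R,Y_j}$. For unit vectors $w_1,\dots,w_k$, define

$$A(w,t)=\langle t,Zw\rangle+\sum_a\omega_a|t_a|,\qquad A'(w,t)=\langle t,\mathbf g\rangle+\sum_a|t_a|\langle\zeta_a,w_a\rangle.$$

Here $\omega\in\mathbb R^k$, $\zeta_a\in\mathbb R^{d_a}$ and $\mathbf g=(g^{(1)},\dots,g^{(m)})$ are independent standard Gaussians. Between $(w,t)$ and $(w',t')$, the covariance of $A$ exceeds that of $A'$ by

$$\sum_a\big(|t_a||t'_a|-\langle t_a,t'_a\rangle\big)\big(1-\langle w_a,w'_a\rangle\big)\ge0.$$

The difference vanishes if $w=w'$ or $t=t'$. So the comparison inequality applies whenever each row fixes $w$, or each row fixes $t$. We apply it on countable dense index sets, conditionally on all $(U_j,Y_j)$, and then average. "With high probability" means with probability tending to one.

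**Lemma 6.4** *Every feasible allocation has $\sum_a\alpha_a\ge\Delta$.*

**Proof:** Suppose $\alpha=\sum_a\alpha_a<\alpha'<\Delta$. Choose $B$ for which the infimum in the definition of $\Delta$ exceeds $\alpha'$.

By (1), for each $y$ the function $\min\{\varphi_{R,y}(\theta+g),B\}$ is bounded and semialgebraic in $(r,v,U,g)$. The subgraphs of this family, indexed by $(r,v)$, therefore have finite VC dimension [Goldberg and Jerrum, 1995], and the uniform law of large numbers holds. With high probability, for all calibrations,

$$\sum_j\varphi_{R,Y_j}(\theta^{(j)}+g^{(j)})\ge\alpha'm.$$

The left side is the squared norm of the projection of $\boldsymbol\theta+\mathbf g$ onto $\mathcal T_R$.

Index rows by $(w,r,v)$, and the entries of a row by unit vectors $t\in\mathcal T_R$. We have $\sum_a|t_a||\zeta_a|\le|\zeta|$, and $|\zeta|^2/m\to\alpha$ in probability. So for some $\eta>0$, with high probability, every row satisfies

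$$\sup_t\big(A'(w,t)+\langle t,\boldsymbol\theta\rangle\big)\ge\sqrt{\alpha'm}-|\zeta|>\eta\sqrt m.$$

By comparison, with high probability the supremum in every row also exceeds $\eta\sqrt m$ with $A$ in place of $A'$. Since $|\omega|<\eta\sqrt m$ with high probability, every row has a $t\in\mathcal T_R$ with $\langle t,\boldsymbol\theta+Zw\rangle>0$.

Some generator of $\mathcal T_R$ then has positive inner product with $\boldsymbol\theta+Zw$. Thus the weights $r_a(v_a,w_a)$ mislabel an example. These weights are dense among all weights, while separating weights form an open set. Hence no separating weights exist. ■

**Lemma 6.5** *If $\alpha>\mathbb E\varphi_{R,Y}(\theta+g)$ for some calibration, then some allocation of total $\alpha$ gives global separability with high probability.*

**Proof:** Choose $\alpha_a$ summing to $\alpha$, each larger than the expected squared norm of the $G_a$-coordinates of $\Pi_{R,Y}(\theta+g)$. Let $t^*$ be the projection of $\boldsymbol\theta+\mathbf g$ onto $\mathcal T_R$. By the law of large numbers, there is an $\eta>0$ such that, with high probability, $|\zeta_a|-|t^*_a|>2\eta\sqrt m$ for every $a$.

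For a unit vector $t\in\mathcal T_R$, polarity gives $\langle t,\boldsymbol\theta+\mathbf g\rangle\le\langle t,t^*\rangle$. Taking $w_a=-\zeta_a/|\zeta_a|$, we obtain

$$-A'(w,t)-\langle t,\boldsymbol\theta\rangle\ge\sum_a|t_a|\big(|\zeta_a|-|t^*_a|\big)>2\eta\sqrt m.$$

Compare $-A$ with $-A'$, now with rows indexed by $t$, and discard $\omega$ as before. Let $W$ be the product of the unit balls. By continuity, with high probability,

$$\min_{w\in W}\langle t,\boldsymbol\theta+Zw\rangle\le-\eta\sqrt m\,|t|\qquad\text{for all }t\in\mathcal T_R.$$

Let $P$ be the convex hull of the vectors that equal $R(y'-Y_j)$ on one example $j$, with $y'\ne Y_j$, and vanish on the others. Each has negative inner product with the stacked signs $\sigma$, so the compact set $P$ excludes $0$. By the minimax theorem, a single $w\in W$ satisfies $\langle t,\boldsymbol\theta+Zw\rangle<0$ for all $t\in P$. The weights $r_a(v_a,w_a)$ therefore separate the data. ■

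**Proof of Theorem 4.1:** Lemmas 6.3 and 6.4 give part 1 when $S$ contains every classifier. For general $S$, generate $T_{R,y}$ using only those $y'$ with $y'_{\bar S}=y_{\bar S}$. Lemmas 6.1 and 6.2 apply to each such slice of $\mathcal C$. Conditioning on $(U,Y_{\bar S})$ in Lemma 6.3 then gives $\Delta\ge\frac12H(Y_S\mid Y_{\bar S},U)$ for the corresponding $\Delta$. In Lemma 6.4 we now have $t_a=0$ for $a\notin S$, so only the $\zeta_a$ with $a\in S$ enter. This gives $\sum_{a\in S}\alpha_a\ge\Delta$.

For part 2, use the calibration in (2) and condition on $U$. Ties have probability zero, so $\theta+\xi$ lies in the polar of $T_{R,y}$ with probability $\Pr(Y=y\mid U)$. Since $\varphi_{R,y}$ is the squared distance to that polar, the transport inequality gives

$$\mathbb E_g\,\varphi_{R,y}(\theta+g)\le2\ln\frac1{\Pr(Y=y\mid U)}.$$

Average over $(U,Y)$ and apply Lemma 6.5. ■

**Proof of Theorem 4.2:** By symmetry it suffices to consider the first example. Write $d=d_1$, and let $w'$ be the contribution of the other examples to $w$. Then

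$$w\cdot z_{1i}=w'\cdot z_{1i}+\sigma_{1i}|z_{1i}|^2+O_P(\sqrt d).$$

The variables $w'\cdot z_{1i}/|w'|$ are independent standard Gaussians, independent of $(U_1,Y_1)$. Both $|w|$ and $|w'|$ are $(1+o_P(1))\sqrt{mcd}$. So, jointly with the label, the scores converge in law to $\theta+g+s\sigma$, where $s=\sqrt{\alpha/c}$.

Since $\langle\sigma,y'-y\rangle=-|y'-y|^2$, inference on these scores returns $\hat y(s)$, with $R=I$ and $x=\theta+g$. Ties have probability zero, so $e_v(\alpha)=\mathbb EL(s)/c$, which is nonincreasing. Lemma 6.1 and the bound $L\le c$ give

$$\int_0^\alpha e_v(a)\,da=\mathbb E\int_0^{\sqrt{\alpha/c}}2sL(s)\,ds\le\mathbb E\min\{\varphi_{I,Y}(\theta+g),\alpha\}.$$

For $k=1$ the scale $r$ does not change the cones. The infimum over $v$ is therefore at most $\Delta$, and $\Delta\le\alpha^*$ by Lemma 6.4. Without base features, letting $\alpha\to\infty$ and applying Lemma 6.2 gives (3). ■

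### 6.3 Random Constraints

Let $M_i=\sigma_if_i$ be the margins on an example. Flipping the outputs in $J\subseteq\{1,\dots,c\}$ lowers the total score by $M(J)=\sum_{i\in J}M_i$. Define $\mathcal J(M)=\{J:M(J)\le0\}$. The example is labeled correctly exactly when no nonempty flip in $\mathcal J(M)$ leads into $\mathcal C_0$.

**Lemma 6.6** *Let $0<\rho'<\ln2$ and $|\mathcal J(M)|<\frac34e^{\rho'c-2\sqrt c}$. Then $\sum_i\ell(\beta M_i)\le\rho'c+2\sqrt c$ for some $\beta>0$.*

**Proof:** Put $\Psi(\beta)=\sum_i\ell(\beta M_i)$, and consider the product distribution $\pi_\beta(J)=e^{-\beta M(J)-\Psi(\beta)}$. Its entropy is continuous in $\beta$ and equals $c\ln2$ at $\beta=0$. As $\beta\to\infty$ it tends to $|\{i:M_i=0\}|\ln2$, which is at most $\ln|\mathcal J(M)|<\rho'c$. Choose $\beta>0$ at which the entropy is $\rho'c$.

Under $\pi_\beta$, the variable $-\ln\pi_\beta(J)$ has mean $\rho'c$ and variance at most $\sum_i(\beta M_i)^2e^{-\beta|M_i|}\le c$. By Chebyshev's inequality it lies within $2\sqrt c$ of its mean with probability at least $\frac34$. At least $\frac34e^{\rho'c-2\sqrt c}$ sets $J$ must have this property, so one of them has $M(J)>0$. For that set, $\Psi(\beta)\le-\ln\pi_\beta(J)\le\rho'c+2\sqrt c$. ■

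**Proof of Theorem 4.3:** *Part 1, below the threshold.* Fix $\rho<\rho'<\Lambda_m$, and note that $\Lambda_m\le\ln2$. By Sauer's lemma for halfspaces, there are at most $(2^c+1)^c$ families $\mathcal J(M)$. For a given example and a family with more than $1+c^3/p$ members, the probability that no nonempty flip leads into $\mathcal C_0$ is at most $e^{-c^3}$. So with high probability, simultaneously for all weights, each correctly labeled example has $|\mathcal J(M)|\le e^{\rho c+o(c)}$.

Suppose that on this event $w_1,\dots,w_c$ separate the data. For large $c$, Lemma 6.6 gives $\tau_1,\dots,\tau_m>0$ such that

$$\frac1c\sum_i\ell(\sigma_{ji}\,w_i\cdot x_{ji}/\tau_j)\le\rho'+\frac2{\sqrt c}\qquad\text{for every }j.$$

Rescale the weights and $\tau$ together so that $\sum_j\tau_j=1$. Multiplying by $\tau_j$ and summing gives

$$\frac1c\sum_iF_i(\tau)\le\rho'+\frac2{\sqrt c},\qquad F_i(\tau)=\inf_w\sum_j\tau_j\,\ell(\sigma_{ji}\,w\cdot x_{ji}/\tau_j).\tag{5}$$

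With $h$ the binary entropy, $\tau_j\ell(a/\tau_j)=\max_{0\le q\le1}(\tau_jh(q)-qa)$. This is jointly convex in $(\tau_j,a)$ and $\ln2$-Lipschitz in $\tau_j$. Hence the $F_i$ are convex and uniformly Lipschitz on the simplex, with values in $[0,\ln2]$.

They are also independent and identically distributed, so their average converges uniformly to $\mathbb EF_1$. This function is convex and symmetric. Its minimum is therefore at $\tau=(1/m,\dots,1/m)$, where it equals $\Lambda_m>\rho'$. Thus, with high probability, no $\tau$ satisfies (5).

*Part 1, above the threshold.* For a label and margins that are independent of $\mathcal C_0$, the conditional probability of a mistake is at most

$$p\,|\mathcal J(M)|\le p\sum_Je^{-M(J)}=p\exp\sum_i\ell(M_i).\tag{6}$$

On a given training example, the losses $\ell(M_i)$ of the logistic learner are bounded, independent and identically distributed. By symmetry among examples, their mean is the expected local training loss. This tends to $\Lambda_m$ as $\lambda\to0$, by dominated convergence. Once it is below $\rho$, the law of large numbers makes the bound (6) tend to zero in probability. Take a union bound over the $m$ examples.

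*Part 2.* Let $w^*$ be the unique minimizer. The empirical local loss is convex and converges almost surely, uniformly on compact sets, to the population loss. Its infimum therefore converges to $\Lambda_\infty$, and $\Lambda_m\to\Lambda_\infty$ by bounded convergence.

If $\rho<\Lambda_\infty$, fix $m$ with $\Lambda_m>\rho$. Let $a$ be the accuracy of the chosen weights, conditional on them and on $\mathcal C_0$. They separate $m$ new examples with probability $\mathbb Ea^m\ge(\mathbb Ea)^m$. By part 1, $\mathbb Ea\to0$.

If $\rho>\Lambda_\infty$, choose $\lambda$ with $\Lambda_\infty+\lambda|w^*|^2<\rho$. The learned weights lie in the ball $\lambda|w|^2\le\ln2$. By uniform convergence on that ball, their expected loss on a new example is below $\rho$ for all large $m$. The law of large numbers and (6) complete the proof. ■

## 7 Conclusion

We asked how many features inference can replace. For pruned Gaussian models, global separability costs the conditional entropy of the output, within a factor of four and under any constraint. With a shared classifier, that cost also bounds the area under the training error curve of L+I. For random constraints on many outputs, L+I and IBT have the same threshold.

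Theorems 4.1 and 4.2 concern fitting the training data, and make no claim about test error. The upper constant in Theorem 4.1 is optimal, but we have only placed the best lower constant between $\frac12$ and $1/(2\ln2)$. Proving the latter value would show that, with Gaussian features, no constraint improves on Cover's two bits per weight.
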